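# A 0.825-Approximation Algorithm for the Spanning Star Forest Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spanning star forest of a graph is a spanning subgraph whose components are stars. The spanning star forest problem asks for one with as many edges as possible, or equivalently, for a dominating set with a largest complement.

We give a deterministic polynomial-time 0.825-approximation algorithm for unweighted graphs. This improves on the factor 0.71 of Chen et al. and on the factor 193/240 ≈ 0.804 of Athanassopoulos et al. For graphs with nonnegative node weights, we give a randomized algorithm whose expected approximation factor is 5/7 > 0.714, improving on the factor 0.64 of Chen et al.

## 1 Introduction

A *star* consists of a vertex, its *center*, joined to zero or more *leaves*. A *spanning star forest* of a graph is a family of vertex-disjoint stars containing every vertex. Its size is its number of leaves. The centers of such a forest dominate the graph, and every dominating set is the set of centers of such a forest. Maximizing the size is therefore the complement of the minimum dominating set problem. In the *node-weighted* version, the goal is to maximize the total weight of the leaves.

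Nguyen et al. [13] studied the problem in connection with genomic sequence alignment. They proved it APX-hard and gave a 0.6-approximation algorithm. Chen et al. [5] used nonlinear LP rounding to obtain the factors 0.71 for unweighted graphs and 0.64 for node-weighted graphs. Athanassopoulos et al. [1] raised the unweighted factor to 193/240 using the semi-local optimization of Duh and Fürer [9]. To our knowledge, 193/240 and 0.64 are the best published factors. The node-weighted problem is NP-hard to approximate beyond 13/14 [4].

The closest work in technique is that of Fürer and Yu [10] on $k$-set cover. They pack large sets by local search, forbidding any exchange that forces more one-element sets into the final cover. Their bounds concern the size of the cover, not its complement.

### 1.1 Our Results and Techniques

We prove two results: a deterministic 0.825-approximation for unweighted graphs (Theorem 3), and a randomized 5/7-approximation, in expectation, for node-weighted graphs (Theorem 4). Both algorithms run in polynomial time. The exponent of the first is a very large constant.

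The unweighted algorithm reduces to covering by sets of at most five elements. It keeps the number of one-element sets at its minimum, following [9, 10]. The forest used to analyze this restriction in Section 3 is a variant of the blocking forest of [10]. We pack 5-sets using exchanges of logarithmic size, an idea from [2, 12, 8]. The restriction can forbid these exchanges, and we show that the forbidden ones are paid for elsewhere.

Two further steps give the factor 0.825. First, the algorithm may give up a 5-set for three 4-sets, while a monotone quantity limits how many 5-sets are lost. Second, it uses the fact that a graph has only $n$ possible centers. It maintains many packings and, among equally good ones, favors centers that the other packings use rarely. If there are many neutral exchanges toward an optimal solution, this forces the packings to use optimal centers. The rule resembles frequency-based tabu search [11], and its potential function is that of a congestion game [14].

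The node-weighted algorithm rounds the LP of [5]. Each vertex selects the first neighbor from which it hears a random signal, as in rounding by random orders or exponential clocks [6, 3]. A vertex whose neighbors are served early is rarely selected. A vertex with a neighbor that is never served can share the cost of domination with that neighbor. Our analysis shows that these two savings cannot both be small.

## 2 Preliminaries

Let $G=(V,E)$ have $n$ vertices, and write $N(v)$ and $N[v]$ for open and closed neighborhoods. Isolated vertices contribute nothing, so we assume there are none. In the unweighted problem, some optimal forest has no one-vertex star. Indeed, such a vertex can take a leaf from a star with at least two leaves, since otherwise the forest could be enlarged. In particular, $OPT\ge n/2$.

Given $X\subseteq V$, a *block* is a nonempty subset of $N[u]\cap X$ for some $u\in V$. A *$j$-block* has $j$ elements. Partitions will always be partitions into blocks. A partition of $X$ into $p$ blocks gives at most $p$ vertices that dominate $X$.

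For $Y\subseteq X$, let $\sigma(Y)$ be the minimum number of singletons in a partition of $Y$. A partition attaining this minimum is *lean*. A *packing* of $X$ is a family $\mathcal A$ of disjoint blocks, each of size at least two, such that
$$\sigma\big(X\setminus\textstyle\bigcup\mathcal A\big)=\sigma(X).$$
The left side is never smaller than the right side. We use two known results.

**Theorem 1 ([7, 9]).** *Given a family of sets of size at most three, closed under taking nonempty subsets, one can find in polynomial time a partition of its union into members of the family with the fewest singletons.*

Larger blocks split into 2-blocks and 3-blocks. We can therefore find lean partitions and recognize packings in polynomial time.

**Theorem 2 ([2]).** *There is an absolute constant $C$ with the following property. Every multigraph, loops allowed, with $N\ge1$ vertices and at least $(1+1/k)N$ edges, where $k$ is a positive integer, has a subgraph with more edges than vertices and at most $Ck\log_2(N+1)$ edges.*

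## 3 Exchanges That Create No Singletons

In this section, all blocks have at most five elements. Fix a partition $P$ of $X$, whose members we call *nodes*, and a set $Y\subseteq X$. A block is *crossing* if it meets more than one node. It is *inner* if it lies in one node and has at least two elements.

Consider the lean partitions of $Y$ whose crossing blocks have at most three elements. Choose one, $Q$, with the fewest elements in crossing blocks and, subject to this, the fewest blocks. We call $Q$ a *normal partition* of $Y$.

Let $H$ be the multigraph on $P$ with one edge for each crossing pair of $Q$. The other blocks of $Q$ are *anchors*: singletons, inner blocks and crossing triples. A component of $H$ is *bare* if none of its nodes meets an anchor. Let $z$ be the number of bare components.

We will use two operations.

- To *shift* along a path of $H$, delete its crossing pairs and pair the two freed elements in each interior node. One loose element remains in each end node.
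- To *place* a loose element at an anchor meeting its node, add it to the anchor if the anchor is not crossing. Otherwise, pair it with an element of the triple from that node, leaving the other two elements as a pair.

**Lemma 1.**

*(a) $H$ is a forest, and each of its trees meets at most one anchor.*

*(b) We have $|Q|\le |P|-z$ and*
$$|Y|\le 2|P|-2z-\sigma(Y)+\sum_{I\in Q\text{ inner}}(|I|-2).$$

*(c) One element of $X\setminus Y$ lying in a non-bare tree, or two lying in the same tree, can be added to $Y$ without increasing the number of singletons. Only the crossing pairs and the anchor of that tree need to change.*

*Proof.* (a) The crossing pairs on a cycle could be replaced by inner pairs, so there is no cycle. Suppose two anchors meet different nodes of one tree. Shift along the path between these nodes and place the two loose elements. If instead they meet the same node, merge them when neither is crossing. When one is a crossing triple, take one of its elements in that node and place it at the other anchor. Each case contradicts the choice of $Q$.

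(b) A crossing triple meets at least two trees. Otherwise, take the median of the three nodes containing its elements. For each of the three elements outside the median, shift along the path from its node to the median, and pair it with the loose element in its own node. Three elements remain in the median, and they form an inner triple. This contradicts the choice of $Q$.

Let $c_3$ be the number of crossing triples. The number of crossing pairs is $|P|$ minus the number of trees. Hence (a) gives $|Q|\le |P|-z-c_3$. The second inequality follows from
$$|Y|=2|Q|+c_3-\sigma(Y)+\sum_{I\text{ inner}}(|I|-2).$$

(c) For one new element, shift along the path from its node to a node meeting the anchor. Pair the new element with one loose element, and place the other. For two new elements, shift along the path between their nodes and pair each with a loose element. If the path is trivial, place the one element, or pair the two, directly. ∎

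For the rest of this section, suppose that $P$ is lean and that $Y=X\setminus\bigcup\mathcal A$ for a packing $\mathcal A$. Let $n_j$ be the number of nodes of size $j$. Since $\sigma(Y)=n_1$, Lemma 1(b) gives
$$\Big|\bigcup\mathcal A\Big|\ \ge\ n_3+2n_4+3n_5+2z-\sum_{I\in Q\text{ inner}}(|I|-2).\tag{1}$$

Call a node $O$ *active* if it contains an inner block $I\in Q$ with $|I|\ge3$. We root its tree at $O$. For each $x\in O\setminus I$, define a *port* $\pi(x)\subseteq\bigcup\mathcal A$ as follows.

- If $x\notin Y$, let $\pi(x)=\{x\}$.
- If $x\in Y$, then $x$ lies in a crossing pair, which joins $O$ to a subtree. Let $\pi(x)$ consist of the elements outside $Y$ in the nodes of this subtree.

The ports of all active nodes are pairwise disjoint.

**Lemma 2.** *Let $O$ be active, with inner block $I$.*

*(a) Every port of $O$ is nonempty. If a port has exactly two elements, its subtree contains an inactive node of size three.*

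*(b) Let $J\subseteq O\setminus I$, and choose a representative $r_x\in\pi(x)$ for each $x\in J$. Then $Y\cup\{r_x:x\in J\}$ has a partition with $\sigma(Y)$ singletons that has $I\cup J$ as a block. It differs from $Q$ only within the tree of $O$.*

*Proof.* (a) The tree has no node of size one. Otherwise, follow the path from such a node toward $O$ until the first subsequent node $O'$ whose size is not two. Then $|O'|\ge3$. In $P$, replace the nodes preceding $O'$ by the crossing pairs of this path, taking one element from $O'$. This removes a singleton, although $P$ is lean.

A subtree $T$ below $O$ meets no anchor, so it contains exactly $2|T|-1$ elements of $Y$. Its port therefore has size $1+\sum_{O'\in T}(|O'|-2)$. Both assertions follow.

(b) For each $x\in J\cap Y$, shift along the path from $O$ to the node containing $r_x$, and pair $r_x$ with the loose element there. These paths are edge-disjoint. Now add $J$ to $I$. ∎

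Lemma 2 gives the following **exchange rule**. For several active nodes, choose sets $J$ and representatives. Remove from $\mathcal A$ the blocks containing the representatives, and insert the blocks $I\cup J$. The result is a packing provided that no removed block has exactly one element left after its representatives are taken out.

Finally, we show how to complete a packing. If $\mathcal A$ consists of $a_4$ 4-blocks and $a_5$ 5-blocks, put
$$g(\mathcal A)=a_4+2a_5 .$$

**Lemma 3.** *Extend such a packing greedily by blocks of size at least three for as long as it remains a packing, and add a lean partition of the remainder. The resulting partition of $X$ has at most*
$$\tfrac13\big(|X|+|P|+n_1-g(\mathcal A)-z\big)$$
*blocks.*

*Proof.* Let $Y'$ be the remainder. No lean partition of $Y'$ has a block of size at least three, since that block could be added to the packing. Every lean partition of $Y'$ therefore has $j=(|Y'|+n_1)/2$ blocks. Applying Lemma 1 with $Q$ in place of $P$ gives $j\le |Q|\le|P|-z$. The total number of blocks is at most
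$$a_4+a_5+\frac{|Y|-|Y'|}{3}+j=\frac{|X|-g(\mathcal A)+n_1+j}{3}.\qquad∎$$

## 4 A Local Search Algorithm for the Unweighted Problem

Put $k=10^4$, $\varepsilon=1/k$ and $L=\lceil Ck\log_2(n+1)\rceil$, where $C$ is the constant of Theorem 2.

We begin by dominating all vertices of degree greater than $4k^2$ with at most $\varepsilon n$ vertices. While more than $\varepsilon n/2$ of them are undominated, averaging shows that some vertex dominates more than $2k$ of them, and we choose that vertex. We then choose the remaining undominated ones themselves.

Next, while some closed neighborhood contains at least six undominated vertices, we choose its center. Let $D_0$ be the set of all chosen vertices, let $X$ be the undominated set, and put $r=n-|X|$. Then
$$|D_0|\le\varepsilon n+r/6.\tag{2}$$
Every block now has at most five elements, and each element lies in a bounded number of blocks.

Join two elements of $X$ if they lie in a common block. Two 5-blocks are *close* if they contain elements at distance at most $2k$ in this graph. A *long exchange* transforms a packing of 5-blocks into a larger packing of 5-blocks. We require that the removed and inserted blocks number at most $4L$ and form at most two connected groups under closeness.

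**EXCHANGE-ALG**

1. Compute $D_0$ and $X$ as above.
2. Starting from the empty packing, apply long exchanges until none is possible. Call the result $\mathcal B$.
3. Keeping $\mathcal B$ fixed, repeatedly add a 4-block or replace one 4-block by two, always maintaining a packing. Call the final packing $\mathcal A_0$.
4. Make $k$ copies of $\mathcal A_0$. Every 4-block $S$, including those inserted later, carries a *label* $u\in V$ with $S\subseteq N[u]$. Let $h(u)$ be the number of copies containing a 4-block labeled $u$. While possible, apply one of the following moves to a copy, maintaining a packing of 4-blocks and 5-blocks.
   - (a) Remove at most two blocks and insert at most three, so that $g$ increases and $g+a_5$ does not decrease.
   - (b) Replace a 4-block labeled $u$ by a 4-block labeled $u'$, where $h(u')\le h(u)-2$.
5. Complete each copy as in Lemma 3. For the smallest resulting partition, add to $D_0$ one dominating vertex per block. Output a spanning star forest with these centers.

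The algorithm runs in polynomial time. The closeness graph has degree at most a constant $d$, so it has at most $nd^{2s}$ connected sets of size $s$. Thus all long exchanges can be enumerated. In Step 4, a label occurs at most once per copy, because $|N[u]\cap X|\le5$. Move (a) increases the sum of the values $g$. Move (b) preserves this sum and decreases $\sum_u h(u)^2$. Both quantities are polynomially bounded integers.

For the analysis, let $P$ be a lean partition of $X$ with as few blocks as possible. Restrict an optimal forest without one-vertex stars to $X$. This gives a partition with at most $n-OPT$ blocks and at most $r$ singletons. Lemma 1, applied to this partition with $Y=X$, shows that
$$OPT\le r+|X|-|P|,\qquad n_1\le r.\tag{3}$$
For each $O\in P$, fix a vertex $c(O)$ with $O\subseteq N[c(O)]$. These vertices are distinct, since otherwise two nodes could be merged.

### 4.1 The Packing of 5-Blocks

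Let $b=|\mathcal B|$, and let $Q_0$ be a normal partition of $Y_0=X\setminus\bigcup\mathcal B$. It has no 5-block, since such a block could be added to $\mathcal B$. Let $q$ be its number of 4-blocks.

**Lemma 4.** $6b+q\ge n_4+3n_5-2\varepsilon n$.

*Proof.* At most $\varepsilon n$ active nodes lie in trees with more than $k$ nodes. Every other active node of size five has one or two ports. Choose a representative in each of these ports, and form a multigraph $\Gamma$ on $\mathcal B$ as follows. A node with two ports gives an edge, possibly a loop, between the blocks containing its representatives. A node with one port gives a *half-edge* at the block containing its representative. The degree of a block is the number of representatives it contains, so all degrees are at most five.

Choose the representatives to minimize the number of cycles with at most $L$ edges. Half-edges count as edges, but not as cycles. For every choice of representatives, we have:

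(∗) *No connected subgraph with at most $2L$ edges has more edges than vertices and no vertex of degree four.*

Otherwise, remove the subgraph's vertices from $\mathcal B$ and insert the nodes corresponding to its edges. By the exchange rule, this is a long exchange. The closeness condition holds because each tree involved has at most $k$ nodes.

Regard half-edges temporarily as loops. A minimal subgraph with more edges than vertices is then one of the following:

- a *theta*: two vertices joined by three internally disjoint paths;
- a *dumbbell*: two disjoint cycles joined by a path;
- two cycles sharing exactly one vertex.

A vertex of degree four occurs only in the last case, and only if neither of the two cycles is a half-edge. Call such a subgraph an *eight* if it has at most $L$ edges. Its vertex of degree four is its *hub*.

*Distinct eights are vertex-disjoint.* Otherwise their union is connected, has at most $2L$ edges, and contains three distinct cycles. If two of these cycles are disjoint, the union contains a dumbbell. If two share at least two vertices, it contains a theta. In the remaining case, each two share exactly one vertex. The three shared vertices are distinct, since no vertex has degree six, and again there is a theta. All cases contradict (∗).

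Consider an eight with hub $S$. It uses four elements of $S$ as representatives. Let $y$ be the fifth, and let $T$ be the tree of $H$ in which $y$ lies. There are three cases.

*Case 1: $T$ is not bare, and it is not the tree of an edge of the eight.* Perform the exchange given by the eight, and absorb the leftover element $y$ by Lemma 1(c). This is a long exchange, so the case cannot occur.

*Case 2: $T$ is bare.* If two eights had the same tree $T$, we could perform both exchanges and absorb both leftover elements by Lemma 1(c). Hence at most $z$ eights are of this kind.

*Case 3: $T$ is the tree of an edge $e$ of the eight.* Then $y$ belongs to a port $\pi$ of $e$. Let $x$ be its representative. If $x\notin S$, replacing $x$ by $y$ gives the hub degree five and contradicts (∗). Thus $x\in S$. The other three elements of $S$ represent other ports, so $\pi\cap S=\{x,y\}$.

We claim that $\pi=\{x,y\}$. Otherwise, replace $x$ by a representative outside $S$. Now $S$ has degree three in $\Gamma$. Let $C_1,C_2$ be the original cycles of the eight, with $e\in C_2$. The change destroys $C_2$. By the choice of representatives, it must create a cycle $C'$ through $e$ with at most $L$ edges.

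The path $C_2-e$, possibly trivial, leads from $S$ to a vertex of $C'$ and meets $C_1$ only in $S$. If $C'$ and $C_1$ are disjoint, we obtain a dumbbell. If they share at least two vertices, we obtain a theta. If they share exactly one vertex $w$, then $w$ has degree at least four, so $w\ne S$. Follow $C_2-e$ until it meets $C'$, and then follow $C'$ to $w$. Together with $C_1$, this path forms a theta. Each case contradicts (∗), proving the claim.

By Lemma 2(a), the subtree of $\pi$ contains an inactive node of size three. Different eights give different such nodes.

Let $f$ be the number of inactive nodes of size three. We have shown that there are at most $z+f$ eights. Delete one edge from each. No remaining subgraph with at most $L$ edges has more edges than vertices, so Theorem 2 gives
$$|E(\Gamma)|\le(1+\varepsilon)b+z+f .$$
The number of active nodes is therefore at most
$$(n_3-f)+n_4+|E(\Gamma)|+\varepsilon n\ \le\ n_3+n_4+b+z+2\varepsilon n .$$
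The sum in (1) equals the number of active nodes plus $q$. Substituting into (1), whose left side is $5b$, proves the lemma. ∎

### 4.2 The Packings of 4-Blocks and 5-Blocks

**Lemma 5.** $g(\mathcal A_0)\ge 2b+2q/5$.

*Proof.* Let $a$ be the number of 4-blocks in $\mathcal A_0$. They form a packing of $Y_0$, so we may apply Section 3 with $(Y_0,Q_0)$ in place of $(X,P)$. Every inner block has size at most three, since no 4-block can be added.

Choose one representative for each active node of size four. If two representatives lay in the same 4-block, the exchange rule would replace that block by two 4-blocks. There are thus at most $a$ such nodes. Inequality (1) gives $4a\ge 2q-a$, and the lemma follows. ∎

Now consider one of the $k$ packings at the end of Step 4, together with a normal partition of its remainder. Again, every inner block has size at most three. Call an active node of size at least four a *candidate*. For each candidate, choose one port and a representative in it. Let $\ell$ be the number of these representatives that lie in 4-blocks.

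**Lemma 6.** *Each 4-block contains at most one representative, and*
$$5g\ \ge\ 2n_4+3n_5+b+g(\mathcal A_0)+2z-\ell .$$
*Moreover, $z$ is at least the number of nodes $O$ for which $c(O)$ is a label in this packing.*

*Proof.* A 4-block containing two representatives could be replaced by two 4-blocks. A 5-block containing three could be replaced by three 4-blocks, which increases $g$ by one and preserves $g+a_5$. In both cases the removed block leaves a pair, so these would be moves of type (a).

There are consequently at most $2a_5+\ell$ candidates. By (1),
$$4a_4+5a_5\ge 2n_4+3n_5+2z-(2a_5+\ell).$$
Adding $3a_5$ to both sides gives
$$4g\ge 2n_4+3n_5+a_5+2z-\ell .$$
Step 4 never decreases $g+a_5$, so $a_5\ge b+g(\mathcal A_0)-g$. This proves the inequality.

For the last assertion, suppose that $c(O)$ labels a 4-block $S$. Any element of $O$ outside $S$ extends $S$ to a 5-block. Also, $O$ has at most one element in the remainder, since $|N[c(O)]\cap X|\le5$.

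If an anchor meets $O$, it must therefore be a singleton or a crossing triple, and we can move its element in $O$ into $S$. If an anchor meets another node of the same tree, shift along the path from $O$ to that node. Add one loose element to $S$ and place the other. Finally, if the tree contains a second node $O'$ for which $c(O')$ is a label, shift along the path from $O$ to $O'$ and extend both labeled blocks.

Each of these operations is a move of type (a). Hence the nodes in question lie in distinct bare trees. ∎

We use bars for averages over the $k$ final packings. The next lemma is where the number of possible centers matters.

**Lemma 7.** $\bar z\ge \bar\ell^{\,2}/n-\varepsilon n$.

*Proof.* Suppose that the representative of a candidate $O$ lies in a 4-block labeled $u$. The exchange rule can replace this block by a 4-block labeled $c(O)$, since the removed block leaves a triple. As no move of type (b) is possible,
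$$h(u)\le h(c(O))+1 .$$

Let $\ell(u)$ be the number of packings in which a 4-block labeled $u$ contains a representative. Then $\ell(u)\le h(u)$ and $\sum_u\ell(u)=k\bar\ell$. Sum the preceding inequality over all such representatives. Each node contributes at most once per packing, so
$$\frac{(k\bar\ell)^2}{n}\le\sum_u\ell(u)^2\le\sum_u\ell(u)h(u)\le k\sum_{O\in P}\big(h(c(O))+1\big)\le k^2\bar z+kn .$$
The first inequality is Cauchy–Schwarz, and the last uses Lemma 6. Divide by $k^2$. ∎

### 4.3 The Approximation Factor

Step 4 never decreases $g$. Lemmas 4 and 5 therefore give
$$\bar g+\bar z\ \ge\ g(\mathcal A_0)\ \ge\ \frac{n_4}{3}+n_5+\frac q{15}-2\varepsilon n.\tag{4}$$
They also give
$$b+g(\mathcal A_0)\ge \frac{n_4+3n_5}{2}-\frac q{10}-\varepsilon n.$$
By Lemma 7,
$$7\bar z-\bar\ell\ge \frac{7\bar\ell^{\,2}}n-\bar\ell-7\varepsilon n\ge-\frac n{28}-7\varepsilon n.$$
Average the inequality of Lemma 6, add $5\bar z$ to both sides, and substitute these two bounds. We obtain
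$$\bar g+\bar z\ \ge\ \frac{n_4}{2}+\frac{9n_5}{10}-\frac q{50}-\frac n{140}-2\varepsilon n.\tag{5}$$
Combine (4) and (5) with weights 0.3 and 0.7. The resulting coefficient of $q$ is positive, so
$$\bar g+\bar z\ \ge\ 0.45\,n_4+0.93\,n_5-\frac n{200}-2\varepsilon n.\tag{6}$$

Let $ALG$ be the size of the output. By (2) and Lemma 3,
$$ALG\ge \frac{5r}{6}+\frac{2|X|-|P|-n_1+\bar g+\bar z}{3}-\varepsilon n .$$
Substitute (6), and use $n=r+|X|$, $|X|=\sum_j jn_j$ and $|P|=\sum_j n_j$. This gives
$$ALG\ge\frac{499\,r-n_1}{600}+\frac{2.99\,n_2+4.985\,n_3+7.43\,n_4+9.905\,n_5}{3}-2\varepsilon n .$$
Since $n_1\le r$, the first term is at least $0.83r$. For each $j=2,3,4,5$, the coefficient of $n_j$ is at least $0.8254(j-1)$. Thus (3) and $n\le2\,OPT$ imply
$$ALG\ge0.8254\,(r+|X|-|P|)-2\varepsilon n\ge(0.8254-4\varepsilon)\,OPT=0.825\,OPT .$$
We have proved our main result.

**Theorem 3.** *EXCHANGE-ALG is a deterministic polynomial-time 0.825-approximation algorithm for the unweighted spanning star forest problem.*

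## 5 A Rounding Algorithm for the Node-Weighted Problem

Let the vertices have weights $w_v\ge0$, with total $W>0$. We use the relaxation of [5], written in terms of center variables:
$$\max\ \sum_v w_v(1-y_v)\qquad\text{subject to}\qquad \sum_{u\in N[v]}y_u\ge1,\quad 0\le y_v\le1\quad(v\in V).$$
Fix an optimal solution. Put $\tau=\ln4$ and
$$\theta_v=\frac{1-y_v}{\sum_{u\in N(v)}y_u}\in[0,1],$$
with $\theta_v=0$ when $y_v=1$.

**SIGNAL-ALG**

1. Independently, each vertex $u$ sends signals during $[0,\tau]$ according to a Poisson process of rate $y_u$. Each signal has an independent uniform mark in $[0,1]$. A neighbor $v$ *hears* the signal if its mark is at most $\theta_v$.
2. A vertex is *waiting* until it first hears a signal. It then *selects* the sender. Make every selected vertex a center.
3. Let $Z$ consist of the unselected vertices still waiting at time $\tau$. In each component of $G[Z]$ with at least two vertices, 2-color a spanning tree and make a uniformly random color class centers.
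4. Make an isolated vertex of $G[Z]$ a center if it has no selected neighbor. Make all remaining vertices leaves.

Every leaf has a neighboring center, so the output defines a spanning star forest. Note that $v$ hears signals at rate exactly $1-y_v$.

**Lemma 8.** *Each vertex $v$ is a leaf with probability at least $\varphi(y_v)$, where*
$$\varphi(y)=0.49^{\,y}-\tfrac14\,1.96^{\,y}.$$

*Proof.* Write $y=y_v$. For $y=1$ the bound is zero. For $y=0$, the vertex is never selected and hears a signal with probability $3/4=\varphi(0)$. Assume from now on that $0<y<1$.

The probability that $v$ hears nothing is $p=4^{y-1}$. Consider the *reduced process*, obtained by deleting every signal heard by $v$. It is independent of the deleted signals, and it equals the original process when $v$ hears nothing. If $v$ is selected in the original process, it is also selected in the reduced one.

In the reduced process, let $R(s)$ be the probability that $v$ is selected by time $s$. Let $M(s)$ be the probability that, at time $s$, it is unselected and has a waiting neighbor. Then
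$$\Pr[v\text{ is a leaf}]\ge(1-p)\big(1-R(\tau)\big)+\frac p2M(\tau).\tag{7}$$
Indeed, an unselected vertex that hears a signal is a leaf. If $v\in Z$ has a neighbor still waiting at time $\tau$, that neighbor is either selected or in $Z$. In either case, $v$ is a leaf with conditional probability at least $1/2$.

To be selected, $v$ must send a signal while it has a waiting neighbor. Hence $R'(s)\le yM(s)$ and $R(s)\le1-e^{-ys}$. We also claim that
$$M(\tau)\ge e^{-(\tau-s)}M(s).\tag{8}$$
Condition on a history up to time $s$ counted by $M(s)$. Let $x$ be a waiting neighbor of $v$ with the largest $\theta_x$. With probability at least $e^{-(\tau-s)}$, this neighbor hears nothing during $(s,\tau]$. In that event $v$ stays unselected, because any signal of $v$ heard by a waiting neighbor would also be heard by $x$. This proves (8).

In particular, $M(\tau)\ge e^{-\tau}$. Put $\mu=\min\{M(\tau),e^{-y\tau}\}$, and choose $s\in[0,\tau]$ with
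$$\mu=e^{-ys}e^{-(\tau-s)}.$$
Either $s=\tau$ or $\mu=M(\tau)$. Integrating $R'\le yM$ over $[s,\tau]$ and using (8), we get in both cases
$$1-R(\tau)\ge e^{-ys}-y\mu\,(e^{\tau-s}-1)=(1-y)e^{-ys}+y\mu .$$
Let $c=1+p/(2y(1-p))$. By (7) and the weighted AM–GM inequality,
$$\Pr[v\text{ is a leaf}]\ge(1-p)\big[(1-y)e^{-ys}+y\,c\mu\big]\ge(1-p)\,e^{-y\tau}c^{\,y}=\big(4^{-y}-\tfrac14\big)c^{\,y}.$$

It remains to show that $c\ge1.96$. We have $c=1+1/(2\omega(y))$, where $\omega(y)=y(4^{1-y}-1)$ is concave on $[0,1]$. Direct evaluation gives
$$\omega(0.4)<0.519,\qquad 0<\omega'(0.4)<0.024,\qquad \omega'(0.45)<0.$$
The maximum of $\omega$ is therefore attained in $[0.4,0.45]$ and is less than $0.519+0.05\cdot0.024<25/48$. Thus $c\ge1.96$. ∎

**Theorem 4.** *For nonnegative node weights, there is a randomized polynomial-time algorithm whose spanning star forest has expected leaf weight at least $5/7$ of the LP optimum, and hence at least $\frac57\,OPT$.*

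*Proof.* As in [5], 2-coloring a spanning forest of $G$ gives a solution of weight at least $W/2$. Return the better of this solution and the output of SIGNAL-ALG.

Put $\bar y=\sum_v w_vy_v/W$, so that the LP optimum is $(1-\bar y)W$. If $\bar y\ge0.3$, then $W/2\ge\frac57(1-\bar y)W$.

Suppose that $\bar y<0.3$. The function $\varphi$ is convex on $[0,1]$, because $|\ln0.49|>\ln1.96$ and $0.49^y\ge1.96^y/4$ there. By Lemma 8 and Jensen's inequality, SIGNAL-ALG has expected value at least $\varphi(\bar y)W$. Since $\varphi(0.3)>0.501$ and $\varphi'(0.3)<-0.78$, convexity gives
$$\varphi(\bar y)\ge\tfrac12+\tfrac57(0.3-\bar y)=\tfrac57(1-\bar y).\qquad∎$$
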